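\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Nor}{\mathcal{N}}
\newcommand{\Pv}{\mathcal{P}_v}
\newcommand{\Risk}{\mathcal{R}_N}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{A Sharp Dimension Threshold for Root-$N$ Estimation in Partially Linear Endogenous Models Whose Instrument Shifts Gaussian Covariates}
\author{Claude}
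\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Double machine learning estimates the linear coefficient of a partially linear endogenous model at the parametric rate if the nuisance functions are learned fast enough. We determine how far this requirement can be dropped if the instrument causes the covariates. In our model, the regressor and the conditional instrument are scalar, and the $v$ covariates equal an unknown function of the instrument, bounded in Euclidean norm, plus standard Gaussian noise. We impose moment and nondegeneracy conditions but no smoothness or sparsity. The parametric rate is attainable, with an asymptotically Gaussian studentized estimator, if $\log v\le(1-\delta)\sqrt{\frac12\log N\log\log N}$ for a fixed $\delta>0$. No estimator attains it if $\log v\ge(1+\delta)\sqrt{\frac12\log N\log\log N}$. For $v=N^\kappa$ with $0<\kappa\le\frac12$, the minimax mean squared error is of order $v/N$. If the covariates instead cause the instrument, this error is at least of order $1/\log N$, even for one covariate.
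\end{abstract}

\section{Introduction}

A partially linear model (PLM) summarizes an effect by one coefficient and adjusts for covariates nonparametrically. Inference on the coefficient usually requires that the nonparametric parts can be learned from the data. We study an endogenous PLM in which the outcome regression cannot be learned, and we determine how many covariates it tolerates before the parametric rate is lost.

The response is generated by
\begin{equation}\label{eq:plm}
Y\leftarrow X\beta_0+g_Y(W)+h_Y(H)+\eps_Y,
\end{equation}
where $W\in\R^v$ is observed and $H$ is a hidden confounder. An instrument $A$ is also observed. Double machine learning (DML; \citealp{Chernozhukov2018}) estimates $m_Z(W)=\E[Z|W]$ for $Z\in\{A,X,Y\}$ and runs an instrumental variable regression on the residuals. \citet{EB2021} formulate \eqref{eq:plm} as a structural equation model (SEM) and study DML and its regularized version regsDML. Their root-$N$ results assume consistent learners that satisfy, among other conditions,
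\begin{equation}\label{eq:product}
\norm{\hat m_A-m_A}_{P,2}\big(\norm{\hat m_X-m_X}_{P,2}+\norm{\hat m_Y-m_Y}_{P,2}\big)\ll N^{-1/2}.
\end{equation}

Their formulation has two features that motivate our work. The dimension $v$ may grow with $N$, and the instrument may be a cause of the covariates. Their Example~G.1 contains the equation $W\leftarrow a_W(A)+\eps_W$, and the simulation in their Section~5.1 has such an edge with Gaussian noise. Their theory requires \eqref{eq:product} for either direction of the edge. We show that the two directions lead to very different statistical problems.

\subsection{Our Contribution}

Consider the two mechanisms
\begin{align}
W&\leftarrow a_W(A)+\eps_W, & \eps_W&\sim\Nor(0,I_v), & \norm{a_W}&\le R,\label{eq:forward}\\
A&\leftarrow g_A(W)+\eps_A, & \eps_A&\sim\Nor(0,1), & |g_A|&\le R.\label{eq:reverse}
\end{align}
In both cases, $A$ and $X$ are scalar and $A$ is a conditional instrument given $W$. The unknown functions are merely measurable, subject to the moment and nondegeneracy conditions in Assumption~\ref{ass}. Under \eqref{eq:reverse}, every estimator has worst-case mean squared error (MSE) at least of order $1/\log N$. Our main results concern the minimax MSE $\Risk(v)$ under \eqref{eq:forward}. With $\ell=\log N/\log v$, we prove
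\begin{equation}\label{eq:main}
\frac cN\Big(1+v\Big(\frac c\ell\Big)^{\ell}\Big)\le\Risk(v)\le\frac CN\Big(1+v\Big(\frac C\ell\Big)^{\ell}\Big)
\end{equation}
for $2\le v\le\sqrt N$ and large $N$. Consequently, the parametric rate is lost at $\log v=(1+o(1))\Lambda_N$, where
\[
\Lambda_N:=\sqrt{\tfrac12\log N\log\log N}.
\]
This critical dimension is larger than every power of $\log N$ and smaller than every positive power of $N$.

The upper bound shows that all conditions on learners can be removed below the threshold. There, we also obtain uniformly asymptotically valid confidence intervals. The lower bound shows that some further assumption is needed above the threshold. It covers all estimators, including DML, regsDML, and k-class estimators with any learners.

The threshold has the following origin. Under \eqref{eq:forward}, the coefficient $\beta_0$ is a ratio of bilinear functionals that can be expanded in Hermite polynomials. Degree $j$ has at most $v^j$ coefficients, so the degrees up to about $\ell$ can be handled at the parametric rate. The remaining part has squared size about $1/\ell!$. It is an average over a family indexed by a $v$-dimensional ball, and controlling this family uniformly costs a factor $v/N$. The threshold solves $v\approx\ell!$.

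\subsection{Additional Literature}

\citet{RobinsRitov1997} show that uniformly consistent adjustment is impossible in general if both the assignment mechanism and the outcome regression are unrestricted. In fixed dimension, smoothness of one nuisance function can compensate for roughness of the other \citep{DonaldNewey1994,Robins2008,NeweyRobins2018,McClean2024}, and \citet{Robins2009} give corresponding lower bounds. Because $m_A$ is analytic under \eqref{eq:forward}, the parametric rate for fixed $v$ is in line with this work. Polynomial approximation alone does not explain our threshold. An approximation error of $N^{-1/2}$ calls for a degree of about $\log N/\log\log N$, and there are more than $N$ such polynomials once $v$ exceeds a fixed power of $\log N$.

Structure-agnostic lower bounds describe the error in terms of the accuracy of given learners \citep{BKW2023,JMS2025}. \citet{Gu2026} and \citet{Hu2026} refine them for PLMs by separating approximation and estimation errors. These bounds take the worst case over nuisance functions compatible with given error budgets, and they do not determine the risk under the constraint \eqref{eq:forward}. \citet{CLM2024} obtain root-$N$ inference for high-dimensional Gaussian covariates without learning the nuisance functions, which they assume to follow generalized linear models.

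Under \eqref{eq:forward}, the law of $W$ is a Gaussian location mixture. \citet{LiBarron1999} and \citet{Saha2020} study the estimation of such densities. \citet{Scholkopf2012} discuss how the causal direction affects learning problems. We are not aware of an earlier result that identifies the dimension threshold or the rates in \eqref{eq:main}.

Our proofs borrow several ideas. The low degrees are treated as in second-order influence function estimators \citep{Robins2008}. Our balancing step is related to minimax linear estimation \citep{HirshbergWager2021} and exploits a convex hull structure as in \citet{Barron1993}. Robust mean estimators are combined with chaining by \citet{BartlMendelson2025}. The lower bound hides directions behind ridge functions, as in \citet{DKS2017}, and replaces these functions one at a time in the manner of Lindeberg.

\medskip
\textit{Outline of the Paper.} Section~\ref{sec:model} states the model and a weighted identifiability condition. Section~\ref{sec:upper} constructs the estimator and gives its properties. Section~\ref{sec:lower} contains the lower bounds, and Section~\ref{sec:conclusion} discusses limitations. All proofs are in the appendix.

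\medskip
\textit{Notation.} We write $\norm{\cdot}_{P,q}$ for the $L^q(P)$ norm and $\TV$ for the total variation distance. Let $\Ball=\{\mu\in\R^v:\norm\mu\le R\}$, $\nu_\mu=\Nor(\mu,I_v)$, $\nu=\nu_0$, and
\[
L_\mu(x):=\frac{d\nu_\mu}{d\nu}(x)=\exp\big(\ip\mu x-\norm\mu^2/2\big).
\]
Positive constants $c$ and $C$ may change between occurrences. They depend only on the numbers $R,p,M$ below and on any fixed exponents in use.

\section{The Model and a Weighted Identifiability Condition}\label{sec:model}

We observe $N$ iid copies of $(A,X,W,Y)$, where $A$, $X$, and $Y$ are scalar. Put $R_Z:=Z-\E[Z|W]$ for $Z\in\{A,X,Y\}$. Fix $R>0$, $p>4$, and $M\ge1$.

\begin{assumption}\label{ass}
Equation \eqref{eq:plm} and the following conditions hold.
\begin{enumerate}
\item[(i)] We have $W=a_W(A)+\eps_W$, where $a_W\colon\R\to\Ball$ is measurable and $\eps_W\sim\Nor(0,I_v)$ is independent of $A$.
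\item[(ii)] The pair $(H,\eps_Y)$ is independent of $A$ given $W$.
\item[(iii)] The numbers $|\beta_0|$, $\norm A_{P,p}$, $\norm X_{P,p}$, and $\norm Y_{P,p}$ are at most $M$.
\item[(iv)] We have $|\E[R_AR_X]|\ge1/M$ and $\E[R_A^2(R_Y-R_X\beta_0)^2]\ge1/M$.
\end{enumerate}
\end{assumption}

Conditions (iii) and (iv) correspond to the moment and nondegeneracy conditions of \citet{EB2021}. Condition (ii) is one of their sufficient conditions for identifiability. It is stronger than their unconditional moment restriction. Condition (i) takes the place of their conditions on the learners.

Let $\Pv$ be the set of laws satisfying Assumption~\ref{ass}, and define
\[
\Risk(v):=\inf_{\hat\beta}\sup_{P\in\Pv}\E_P\big[(\hat\beta-\beta_0)^2\big].
\]
This risk is nondecreasing in $v$ because we can append an independent Gaussian coordinate to $W$. No learner of $m_Y$ is uniformly consistent over $\Pv$. Indeed, $g_Y$ may take arbitrary signs on $N^3$ equally likely cells, most of which contain no observation.

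For $i\in\{0,1\}$, define the mixtures $\rho_i(x):=\E[A^iL_{a_W(A)}(x)]$.

\begin{proposition}\label{prop:ident}
Suppose that Assumption~\ref{ass} holds. Then $W$ has density $\rho_0$ with respect to $\nu$, and $m_A=\rho_1/\rho_0$. Let $\omega(W)$ have finite moments of all orders, and put
\begin{equation}\label{eq:Theta}
\Theta_Z:=\E\big[\omega(W)Z\big(A\rho_0(W)-\rho_1(W)\big)\big],\qquad Z\in\{X,Y\}.
\end{equation}
Then $\Theta_Z=\E[(\omega\rho_0)(W)R_AZ]$ and $\Theta_Y=\beta_0\Theta_X$.
\end{proposition}

The weight $\omega=1/\rho_0$ gives the DML moment equation. Any other weight gives a valid equation too. Hence, an error in estimating $1/\rho_0$ causes no bias, and we only need to keep $\Theta_X$ away from zero.

\section{Construction of the Estimator and its Asymptotic Properties}\label{sec:upper}

Each $\Theta_Z$ is a difference of two terms of the form $\E[S\rho_i(W)]$, where $S$ is a function of one observation. With $F_S(\mu):=\E[SL_\mu(W)]$, such a term equals $\E[A^iF_S(a_W(A))]$. We cannot evaluate $a_W$. However, if $f$ satisfies $\int f\,d\nu_\mu\approx F_S(\mu)$ for all $\mu\in\Ball$, then $A^if(W)$ is nearly unbiased for this term, whatever $a_W$ is. Our estimator searches for such an $f$.

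Split the sample into sets $I_1,I_2,I_3$ of size $n=\lfloor N/3\rfloor$, and let $P_j$ denote the average over $I_j$. For a sufficiently large constant $K=K(R,p,M)$, put
\begin{equation}\label{eq:tuning}
V:=\max\big\{v,e^{\sqrt{\log N}}\big\},\qquad J:=\Big\lfloor\frac{\log N}{\log(KV)}\Big\rfloor,\qquad \epsilon_N:=\frac{K^{J+1}}{\sqrt{(J+1)!}}\sqrt{\frac VN}.
\end{equation}
Let $\Pi$ be the orthogonal projection in $L^2(\nu)$ onto the polynomials of degree at most $J$. Put $r:=1+p/4$, so that $2<r<p/2$, and define $\norm f_*:=\sup_{\mu\in\Ball}\norm f_{\nu_\mu,r}$. A \emph{robust estimate} refers to the chained median-of-means estimator in Lemma~\ref{lem:robust}, which is accurate simultaneously for all $\mu\in\Ball$.

\medskip\noindent
\textbf{Step 1.} For $i\in\{0,1\}$, compute on $I_1$ a robust estimate $\hat F_i(\mu)$ of $\E[A^iL_\mu(W)]$. Choose $\hat\rho_i=\int L_\mu\,dG_i(\mu)$ that minimizes
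\[
\sup_{\mu\in\Ball}\Big|\int\hat\rho_i\,d\nu_\mu-\hat F_i(\mu)\Big|
\]
up to $\sqrt{V/N}$. Here, $G_0$ is a probability measure on $\Ball$, and $G_1$ is a signed measure on $\Ball$ of total variation norm at most $M$. Set $\omega:=1/\hat\rho_0$ and $\hat R_A:=A-(\omega\hat\rho_1)(W)$.

\medskip\noindent
\textbf{Step 2.} Consider the four variables $S=\omega(W)AZ$ and $S=\omega(W)Z$ with $Z\in\{X,Y\}$. For each, compute on $I_2$ a robust estimate $\hat D_S(\mu)$ of $D_S(\mu):=\E[S(L_\mu-\Pi L_\mu)(W)]$, and put
\[
\hat F_S(\mu):=P_2\big[S\,\Pi L_\mu(W)\big]+\hat D_S(\mu).
\]
Choose a polynomial $\hat f_S$, of any degree, that minimizes
\begin{equation}\label{eq:balance}
\sup_{\mu\in\Ball}\Big|\int f\,d\nu_\mu-\hat F_S(\mu)\Big|+\epsilon_N\norm f_*
\end{equation}
up to $\epsilon_N$.

\medskip\noindent
\textbf{Step 3.} For $Z\in\{X,Y\}$, put
\[
T_Z:=\hat f_{\omega AZ}(W)-A\hat f_{\omega Z}(W)+Z\hat R_A,\qquad \hat\Theta_Z:=P_3[T_Z]-P_2[Z\hat R_A].
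\]
Let $\hat\beta$ be $\hat\Theta_Y/\hat\Theta_X$ truncated to $[-2M,2M]$, with $\hat\beta=0$ if $\hat\Theta_X=0$.

\medskip
To make these choices measurable, we use finitely supported measures with rational atoms and weights, and polynomials with rational coefficients. We take the first admissible element in a fixed enumeration. The terms containing $\hat R_A$ are only needed for the Gaussian limit. They move the leading random fluctuation from $I_2$ to $I_3$.

\begin{theorem}\label{thm:upper}
Let $N\ge3$, $2\le v\le N$, and $\ell=\log N/\log v$. Then
\[
\sup_{P\in\Pv}\E_P\big[(\hat\beta-\beta_0)^2\big]\le\frac CN\Big(1+v\Big(\frac C\ell\Big)^\ell\Big).
\]
\end{theorem}

In particular, $\hat\beta$ is uniformly consistent if $v=o(N)$. Let $\hat\sigma^2$ be the empirical variance of $T_Y-\hat\beta T_X$ on $I_3$, divided by $\hat\Theta_X^2$.

\begin{theorem}\label{thm:normal}
Suppose that $\log v\le(1-\delta)\Lambda_N$ for a fixed $\delta\in(0,1)$. Then
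\[
\sqrt n\,\hat\sigma^{-1}(\hat\beta-\beta_0)\xrightarrow{d}\Nor(0,1)\qquad(N\to\infty),
\]
uniformly over $P\in\Pv$.
\end{theorem}

Theorem~\ref{thm:normal} is the counterpart of Theorem~3.1 of \citet{EB2021} for our model. It involves no condition on learners.

\section{Lower Bounds}\label{sec:lower}

In this section, we assume $M\ge M_0(p)$ for a sufficiently large constant $M_0(p)$. This ensures that our examples belong to the model.

\subsection{The Dimension Threshold}

\begin{theorem}\label{thm:lower}
For all sufficiently large $N$, all $2\le v\le\sqrt N$, and $\ell=\log N/\log v$, we have
\[
\Risk(v)\ge\frac cN\Big(1+v\Big(\frac c\ell\Big)^\ell\Big).
\]
\end{theorem}

The proof uses SEMs with additive and mutually independent errors, of the form in Example~G.1 of \citet{EB2021} with multivariate $W$. The function $a_W$ moves the covariates along about $\sqrt N$ hidden directions. For each direction, $g_Y$ contains a product of about $\ell$ sign functions with amplitude of order $\sqrt{v/(\ell N)}$. Each product is too weak to reveal its direction. All products are correlated with the instrument in the same way, so together they imitate a change of $\beta_0$.

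\begin{corollary}\label{cor}
Let $v=v_N$ and $N\to\infty$.
\begin{enumerate}
\item[(a)] If $\limsup\log v/\Lambda_N<1$, then $\Risk(v)\asymp1/N$.
\item[(b)] If $\liminf\log v/\Lambda_N>1$, then $N\Risk(v)\to\infty$. If $\log v/\Lambda_N\to x\in(1,\infty)$, then $N\Risk(v)=v^{1-x^{-2}+o(1)}$.
\item[(c)] If $N^\kappa\le v\le\sqrt N$ for a fixed $\kappa>0$, then $\Risk(v)\asymp v/N$.
\end{enumerate}
\end{corollary}

\subsection{Reversing the Edge}

The next proposition serves as a comparison. It adapts the argument of \citet{RobinsRitov1997}. \citet{JMS2025} establish a related barrier for Gaussian treatment noise.

\begin{proposition}\label{prop:reverse}
Replace Assumption~\ref{ass}(i) by \eqref{eq:reverse}, where $W\sim\Nor(0,I_v)$ is independent of $\eps_A$. Then the minimax MSE is at least $c/\log N$ for all $v\ge1$ and all sufficiently large $N$.
\end{proposition}

\section{Conclusion}\label{sec:conclusion}

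We considered an endogenous PLM in which a conditional instrument shifts standard Gaussian covariates by a bounded amount. In this model, root-$N$ inference needs no learnable outcome regression up to dimension $\exp((1-\delta)\Lambda_N)$. The parametric rate is unattainable from dimension $\exp((1+\delta)\Lambda_N)$ on.

Our results have limitations. The estimator uses the law of $\eps_W$ and the constants $R,p,M$, and we claim neither computational nor semiparametric efficiency. The bounds in \eqref{eq:main} differ by a factor $C^\ell$. This factor does not affect Corollary~\ref{cor}, but it leaves the finer location of the threshold open. For $\sqrt N<v\le N$, we have only shown $cN^{-1/2}\le\Risk(v)\le Cv/N$.

\begin{thebibliography}{99}
\bibitem[Balakrishnan et~al.(2023)]{BKW2023} S.~Balakrishnan, E.~H. Kennedy, and L.~Wasserman. The fundamental limits of structure-agnostic functional estimation, 2023. arXiv:2305.04116.
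\bibitem[Barron(1993)]{Barron1993} A.~R. Barron. Universal approximation bounds for superpositions of a sigmoidal function. \emph{IEEE Transactions on Information Theory}, 39:930--945, 1993.
\bibitem[Bartl and Mendelson(2025)]{BartlMendelson2025} D.~Bartl and S.~Mendelson. Uniform mean estimation via generic chaining, 2025. Preprint.
\bibitem[Chen et~al.(2024)]{CLM2024} X.~Chen, L.~Liu, and R.~Mukherjee. Method-of-moments inference for GLMs and doubly robust functionals under proportional asymptotics, 2024. arXiv:2408.06103.
\bibitem[Chernozhukov et~al.(2018)]{Chernozhukov2018} V.~Chernozhukov, D.~Chetverikov, M.~Demirer, E.~Duflo, C.~Hansen, W.~Newey, and J.~Robins. Double/debiased machine learning for treatment and structural parameters. \emph{The Econometrics Journal}, 21:C1--C68, 2018.
\bibitem[Diakonikolas et~al.(2017)]{DKS2017} I.~Diakonikolas, D.~M. Kane, and A.~Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. In \emph{Foundations of Computer Science}, 2017.
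\bibitem[Donald and Newey(1994)]{DonaldNewey1994} S.~G. Donald and W.~K. Newey. Series estimation of semilinear models. \emph{Journal of Multivariate Analysis}, 50:30--40, 1994.
\bibitem[Emmenegger and B\"uhlmann(2021)]{EB2021} C.~Emmenegger and P.~B\"uhlmann. Regularizing double machine learning in partially linear endogenous models, 2021. arXiv:2101.12525.
\bibitem[Gu et~al.(2026)]{Gu2026} Y.~Gu, Q.~Yin, T.~Cai, and J.~Fan. Optimally taming biases in black-box models for efficient semiparametric estimation, 2026. arXiv:2606.06368.
\bibitem[Hirshberg and Wager(2021)]{HirshbergWager2021} D.~A. Hirshberg and S.~Wager. Augmented minimax linear estimation. \emph{The Annals of Statistics}, 49:3206--3227, 2021.
\bibitem[Hu and Simchi-Levi(2026)]{Hu2026} H.~Hu and D.~Simchi-Levi. Sharp structure-agnostic minimax risk for partial linear models, 2026. arXiv:2609.07997.
\bibitem[Janson(1997)]{Janson1997} S.~Janson. \emph{Gaussian Hilbert Spaces}. Cambridge University Press, 1997.
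\bibitem[Jin et~al.(2025)]{JMS2025} J.~Jin, L.~Mackey, and V.~Syrgkanis. It's hard to be normal: The impact of noise on structure-agnostic estimation, 2025. arXiv:2507.02275.
\bibitem[Li and Barron(1999)]{LiBarron1999} J.~Q. Li and A.~R. Barron. Mixture density estimation. In \emph{Advances in Neural Information Processing Systems 12}, 1999.
\bibitem[Lugosi and Mendelson(2019)]{LM2019} G.~Lugosi and S.~Mendelson. Mean estimation and regression under heavy-tailed distributions: A survey. \emph{Foundations of Computational Mathematics}, 19:1145--1190, 2019.
\bibitem[McClean et~al.(2024)]{McClean2024} A.~McClean, S.~Balakrishnan, E.~H. Kennedy, and L.~Wasserman. Double cross-fit doubly robust estimators: Beyond series regression, 2024. arXiv:2403.15175.
\bibitem[Newey and Robins(2018)]{NeweyRobins2018} W.~K. Newey and J.~M. Robins. Cross-fitting and fast remainder rates for semiparametric estimation, 2018. arXiv:1801.09138.
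\bibitem[Robins and Ritov(1997)]{RobinsRitov1997} J.~M. Robins and Y.~Ritov. Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. \emph{Statistics in Medicine}, 16:285--319, 1997.
\bibitem[Robins et~al.(2008)]{Robins2008} J.~Robins, L.~Li, E.~Tchetgen, and A.~van~der Vaart. Higher order influence functions and minimax estimation of nonlinear functionals, 2008. arXiv:0805.3040.
\bibitem[Robins et~al.(2009)]{Robins2009} J.~Robins, E.~Tchetgen~Tchetgen, L.~Li, and A.~van~der Vaart. Semiparametric minimax rates. \emph{Electronic Journal of Statistics}, 3:1305--1321, 2009.
\bibitem[Saha and Guntuboyina(2020)]{Saha2020} S.~Saha and A.~Guntuboyina. On the nonparametric maximum likelihood estimator for Gaussian location mixture densities with application to Gaussian denoising. \emph{The Annals of Statistics}, 48:738--762, 2020.
\bibitem[Sch\"olkopf et~al.(2012)]{Scholkopf2012} B.~Sch\"olkopf, D.~Janzing, J.~Peters, E.~Sgouritsa, K.~Zhang, and J.~Mooij. On causal and anticausal learning. In \emph{International Conference on Machine Learning}, 2012.
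\end{thebibliography}

\appendix

\section{Proofs of Section~\ref{sec:model}}

\begin{lemma}\label{lem:moments}
Let $\rho=\int L_\mu\,dG(\mu)$ for a signed measure $G$ on $\Ball$ of total variation norm at most $M$, and let $1\le q<q'<\infty$. Then $\norm\rho_{\nu,q}\le C$. If $G$ is a probability measure, then also $\norm{1/\rho}_{\nu,q}\le C$. If $Q$ and $Q'$ are mixtures of the laws $\nu_\mu$, $\mu\in\Ball$, then $\norm f_{Q,q}\le C\norm f_{Q',q'}$ for all $f$.
\end{lemma}

\begin{proof}
The first claim follows from $\norm{L_\mu}_{\nu,q}\le e^{(q-1)R^2/2}$ and Minkowski's inequality. If $G$ is a probability measure with mean $\bar\mu$, Jensen's inequality gives $1/\rho(x)\le\exp(R^2/2-\ip{\bar\mu}x)$. This proves the second claim. Thus, $dQ/dQ'$ has bounded moments of every order under $Q'$, and H\"older's inequality gives the third claim.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ident}]
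Given $A$, the $\nu$-density of $W$ is $L_{a_W(A)}$. Bayes' formula gives the first two statements, and hence $A\rho_0(W)-\rho_1(W)=\rho_0(W)R_A$. The variable $U:=Y-X\beta_0$ is a function of $(W,H,\eps_Y)$, so $\E[U|A,W]=\E[U|W]$. Therefore,
\[
\Theta_Y-\beta_0\Theta_X=\E\big[(\omega\rho_0)(W)R_A\,\E[U|W]\big]=0.
\]
All expectations exist by Lemma~\ref{lem:moments}.
\end{proof}

\section{Proofs of Section~\ref{sec:upper}}

We write $P[\cdot]$ for the expectation over a new observation, with all estimated functions held fixed. We use Gaussian hypercontractivity \citep[Chapter~5]{Janson1997}: a polynomial $f$ of degree at most $j$ satisfies
\begin{equation}\label{eq:hyper}
\norm f_{\nu,q}\le(q-1)^{j/2}\norm f_{\nu,2},\qquad q\ge2.
\end{equation}

\begin{lemma}\label{lem:tail}
Fix $q\ge2$. For every integer $J\ge0$ and all $\mu,\mu'\in\Ball$, we have
\[
\norm{(\mathrm{Id}-\Pi)(L_\mu-L_{\mu'})}_{P,q}\le b_J\frac{\norm{\mu-\mu'}}R,\qquad b_J:=\frac{C^{J+1}}{\sqrt{(J+1)!}}.
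\]
In particular, $\norm{\rho_i-\Pi\rho_i}_{P,q}\le Mb_J$ for $i\in\{0,1\}$.
\end{lemma}

\begin{proof}
The Hermite components of degree $j$ of $L_\mu$ and $L_{\mu'}$ have inner product $\ip\mu{\mu'}^j/j!$ in $L^2(\nu)$. Hence, their difference has norm
\[
\norm{\mu^{\otimes j}-\mu'^{\otimes j}}/\sqrt{j!}\le jR^{j-1}\norm{\mu-\mu'}/\sqrt{j!}.
\]
Apply Lemma~\ref{lem:moments} and \eqref{eq:hyper}, and sum over $j>J$. For the last statement, take $\mu'=0$ and integrate over $\mu$.
\end{proof}

\begin{lemma}\label{lem:robust}
Consider $n$ iid copies of a process $(\xi_\mu)_{\mu\in\Ball}$ with $\norm{\xi_0}_{P,2}\le b$ and $\norm{\xi_\mu-\xi_{\mu'}}_{P,2}\le b\norm{\mu-\mu'}/R$. There is an estimator $\hat e$, not depending on $b$, such that with probability at least $1-1/N$,
\[
\sup_{\mu\in\Ball}|\hat e(\mu)-\E\xi_\mu|\le Cb\sqrt{V/n}.
\]
\end{lemma}

\begin{proof}
For $1\le x\le n/16$, the median of means with $\lceil8x\rceil$ blocks estimates the mean of a variable $\xi$ with error at most $C\norm\xi_{P,2}\sqrt{x/n}$, with probability at least $1-e^{-x}$ \citep[Theorem~2]{LM2019}. For $x>n/16$, the estimate $0$ has the same guarantee.

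For $j\ge1$, take an $R2^{-j}$-net of $\Ball$ with at most $(3\cdot2^j)^v$ points. Let $\mu_j$ be a net point closest to $\mu$, and let $\mu_0=0$. At most $e^{4jv}$ pairs $(\mu_j,\mu_{j-1})$ occur. Estimate $\E\xi_0$ with $x=6V$, and estimate each $\E[\xi_{\mu_j}-\xi_{\mu_{j-1}}]$ with $x=6jV$. Let $\hat e(\mu)$ be the sum of these estimates, of which finitely many are nonzero.

All guarantees hold outside an event of probability at most $e^{-6V}+\sum_{j\ge1}e^{-2jV}\le e^{-V}\le1/N$. The total error is then at most $Cb\sqrt{V/n}\,(1+\sum_j2^{-j}\sqrt j)$.
\end{proof}

\begin{lemma}\label{lem:step1}
With probability at least $1-2/N$, we have $\norm{\hat\rho_i-\rho_i}_{P,q}\le C(V/N)^c$ for $i\in\{0,1\}$ and every fixed $q$.
\end{lemma}

\begin{proof}
Lemma~\ref{lem:tail} with $J=0$ and H\"older's inequality show that Lemma~\ref{lem:robust} applies to $A^iL_\mu(W)$ with $b=C$. The mean of this process is $\int\rho_i\,d\nu_\mu$, and $\rho_i$ is an $L^2(\nu)$ limit of candidates in Step~1. With the stated probability, we thus have $\sup_\mu|\int(\hat\rho_i-\rho_i)L_\mu\,d\nu|\le C\sqrt{V/N}$.

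The function $\hat\rho_i-\rho_i$ is itself a signed mixture of the $L_\mu$ with total variation norm at most $2M$. Integrating over $\mu$ gives $\norm{\hat\rho_i-\rho_i}_{\nu,2}^2\le C\sqrt{V/N}$. Interpolation with the bounds in Lemma~\ref{lem:moments} completes the proof.
\end{proof}

\begin{lemma}\label{lem:step2}
Condition on the data in $I_1$, and let $S$ be one of the variables in Step~2. There is a function $\Gamma\ge1$ of the data in $I_2$ with $\E\Gamma^2\le C$ such that, with probability at least $1-1/N$, we have $\norm{\hat f_S}_*\le\Gamma$ and
\[
\Big|P[A^i\hat f_S(W)]-P[S\rho_i(W)]-(P_2-P)[S\,\Pi\rho_i(W)]\Big|\le2M\epsilon_N\Gamma,\qquad i\in\{0,1\}.
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:moments}, we have $\norm S_{P,q}\le C$ for every fixed $q<p/2$. Put $s(x):=\E[S|W=x]\rho_0(x)$. The same lemma gives $\norm s_{\nu,q}\le C$ for these $q$, and thus $\norm s_*\le C$.

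Let $(h_a)$ be the orthonormal Hermite polynomials of degree at most $J$. There are at most $(2V)^J$ of them. Consider the infeasible candidate
\[
f^\circ:=s+\sum_a(P_2-P)[Sh_a(W)]\,h_a.
\]
H\"older's inequality, Lemma~\ref{lem:moments}, and \eqref{eq:hyper} give $P[S^2h_a(W)^2]\le C^{J+1}$. They also give $\norm f_*\le C^{J+1}\norm f_{\nu,2}$ for polynomials of degree at most $J$. These constants do not depend on $K$. Because $(KV)^J\le N$, we obtain for large $K$ that
\[
\E\norm{f^\circ-s}_*^2\le C^{J+1}(2V)^J/n\le C.
\]
Thus, $\Gamma:=2+\norm{f^\circ}_*$ satisfies $\E\Gamma^2\le C$. Moreover,
\begin{equation}\label{eq:fcirc}
\int f^\circ\,d\nu_\mu=F_S(\mu)+(P_2-P)[S\,\Pi L_\mu(W)]=P_2[S\,\Pi L_\mu(W)]+D_S(\mu).
\end{equation}

Lemmas~\ref{lem:tail} and~\ref{lem:robust} show, for large $K$, that $\sup_\mu|\hat D_S(\mu)-D_S(\mu)|\le\epsilon_N$ with probability at least $1-1/N$. On this event, the objective \eqref{eq:balance} at $f^\circ$ is at most $\epsilon_N(1+\norm{f^\circ}_*)$. Rational polynomials approximate $f^\circ$ in $L^q(\nu)$ for $r<q<p/2$, and hence in $\norm\cdot_*$. Therefore, the objective at $\hat f_S$ is at most $\epsilon_N\Gamma$. This gives
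\[
\norm{\hat f_S}_*\le\Gamma\qquad\text{and}\qquad\sup_{\mu\in\Ball}\Big|\int(\hat f_S-f^\circ)\,d\nu_\mu\Big|\le2\epsilon_N\Gamma.
\]
Finally, Assumption~\ref{ass}(i) implies $P[A^if(W)]=\E[A^i\int f\,d\nu_{a_W(A)}]$. Apply this identity to $\hat f_S-f^\circ$ and to $f^\circ$, and use the first equality in \eqref{eq:fcirc}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Put $\ell':=\log N/\log V$. Then $1\le\ell'\le\log V$, and \eqref{eq:tuning} gives $\ell'-\log K\le J+1\le\ell'+1$. Stirling's formula yields
\begin{equation}\label{eq:eps}
N\epsilon_N^2\le V(C/\ell')^{\ell'}.
\end{equation}
If $V>v$, the right side equals $(eC/\ell')^{\ell'}$, which is bounded. It thus suffices to bound the MSE by $C(N^{-1}+\epsilon_N^2)$. We may assume that $V/N$ is below a small constant. Otherwise, the asserted bound exceeds $9M^2$ for large $C$ and holds by truncation.

Let $\mathcal E$ be the intersection of the events in Lemmas~\ref{lem:step1} and~\ref{lem:step2}. It is determined by $I_1\cup I_2$ and has probability at least $1-6/N$. Let $\Gamma$ now denote the largest of the four variables in Lemma~\ref{lem:step2}. Define $\Theta_Z$ by \eqref{eq:Theta} with $\omega=1/\hat\rho_0$. On $\mathcal E$, we have
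\begin{equation}\label{eq:expansion}
\hat\Theta_Z-\Theta_Z=(P_3-P)[T_Z]+(P_2-P)[Z\Delta]+e_Z,\qquad|e_Z|\le4M\epsilon_N\Gamma,
\end{equation}
where
\[
\Delta:=\omega(W)\big(A(\Pi\rho_0-\hat\rho_0)(W)-(\Pi\rho_1-\hat\rho_1)(W)\big).
\]
Conditioning on $A$ shows $\norm{A^if(W)}_{P,r}\le M\norm f_*$. Hence, $\norm{T_Z}_{P,r}\le C\Gamma$ on $\mathcal E$. Lemmas~\ref{lem:moments} and~\ref{lem:tail} give $\norm{Z\Delta}_{P,2}\le C$. Therefore,
\begin{equation}\label{eq:ThetaMSE}
\E\big[(\hat\Theta_Z-\Theta_Z)^2\mathbf 1_{\mathcal E}\big]\le C(N^{-1}+\epsilon_N^2).
\end{equation}

By Proposition~\ref{prop:ident} and Lemma~\ref{lem:step1}, we have on $\mathcal E$ that
\[
|\Theta_X-\E[R_AR_X]|=\big|P[(\omega\rho_0-1)(W)R_AX]\big|\le C(V/N)^c\le\frac1{2M}.
\]
Hence, $|\Theta_X|\ge1/(2M)$. If $|\hat\Theta_X-\Theta_X|\le1/(4M)$, then $|\hat\beta-\beta_0|\le4M|\hat\Theta_Y-\beta_0\hat\Theta_X|$. Otherwise, $|\hat\beta-\beta_0|\le3M\le12M^2|\hat\Theta_X-\Theta_X|$. Because $\Theta_Y=\beta_0\Theta_X$, inequality \eqref{eq:ThetaMSE} bounds the MSE on $\mathcal E$. The complement of $\mathcal E$ contributes at most $54M^2/N$.
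\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:normal}]
It suffices to consider an arbitrary sequence of laws in $\Pv$. For large $N$, we have $\log V\le(1-\delta)\Lambda_N$, and hence
\[
\ell'\log(\ell'/C)\ge(1+o(1))\Lambda_N/(1-\delta).
\]
Thus, \eqref{eq:eps} gives $N\epsilon_N^2\to0$. We also have $J\to\infty$ and $V/N\to0$. Lemmas~\ref{lem:tail} and~\ref{lem:step1} then imply $\norm{Z\Delta}_{P,2}=o_P(1)$ and $\norm{\hat R_A-R_A}_{P,q}=o_P(1)$ for every fixed $q$. By \eqref{eq:expansion},
\[
\sqrt n(\hat\Theta_Y-\beta_0\hat\Theta_X)=\sqrt n(P_3-P)[T]+o_P(1),\qquad T:=T_Y-\beta_0T_X.
\]

Condition on $I_1\cup I_2$. The variable $T$ equals $U\hat R_A$ plus a function of $(A,W)$, where $U=Y-X\beta_0$. We have $U-\E[U|A,W]=R_Y-R_X\beta_0$. Hence, the variance of $T$ is at least
\[
P\big[\hat R_A^2(R_Y-R_X\beta_0)^2\big]\ge1/M-o_P(1).
\]
Furthermore, $\norm{T_Z}_{P,r}=O_P(1)$ with $r>2$. Lyapunov's theorem applies conditionally, and the empirical first and second moments of $(T_X,T_Y)$ on $I_3$ are consistent. Finally, $\hat\Theta_X=\E[R_AR_X]+o_P(1)$ and $\hat\beta=\beta_0+o_P(1)$, so the truncation is inactive with probability tending to one. Slutsky's theorem gives the claim.
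\end{proof}

\section{Proofs of Section~\ref{sec:lower}}

Consider functions $f_u$ in a Hilbert space, indexed by a random variable $u$. Their \emph{Gram operator} acts on square integrable functions of $u$ and has kernel $\ip{f_u}{f_{u'}}$. Its quadratic form at $\phi$ is $\norm{\E_u[\phi(u)f_u]}^2$, and its trace is $\E_u\norm{f_u}^2$.

\begin{lemma}\label{lem:ridge}
Let $e$ be uniform on the unit sphere of $\R^m$, and let $Z\sim\Nor(0,1)$. Let $f_e\colon\R\to\R$ satisfy $\E_Z[f_e(Z)^2]\le b$ for all $e$. The Gram operator of the functions $x\mapsto f_e(\ip ex)$ in $L^2(\Nor(0,I_m))$ has operator norm at most $\E_e[(\E_Zf_e(Z))^2]+3b/m$.
\end{lemma}

\begin{proof}
Let $c_j(e)$ be the Hermite coefficients of $f_e$. The kernel is $\sum_jc_j(e)c_j(e')\ip e{e'}^j$. The term $j=0$ has norm $\E[c_0(e)^2]$. The term $j=1$ has quadratic form $\norm{\E[\phi(e)c_1(e)e]}^2\le b\,\E[\phi^2]/m$. The remaining sum is at most $b\ip e{e'}^2$ in absolute value, so its Hilbert--Schmidt norm is at most $\sqrt3\,b/m$.
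\end{proof}

We use Le Cam's bound in the following form. Suppose that two priors on the model have fixed values of $\beta_0$ that differ by $d$, and that the resulting laws of the sample are within total variation distance $1/2$. Then the minimax MSE is at least $d^2/16$.

\subsection{The Construction}

Assume that $e^{\sqrt{\log N}}\le v\le\sqrt N$, so that $2\le\ell\le\log v$, and that $N$ is large. From now on, $J$ denotes the smallest odd integer not below $\ell+K_1\sqrt\ell$, for a large constant $K_1$. Put $m:=\lfloor v/J\rfloor$ and $C_*:=R^2+3$. We claim that
\begin{equation}\label{eq:J}
(m/C_*)^{J-2}\ge N\qquad\text{and}\qquad J^{J+1}\le(C\ell)^\ell.
\end{equation}
The second inequality follows from $J=\ell+O(\sqrt\ell)$. For the first, it suffices that $(J-2-\ell)\log v\ge(J-2)\log(2C_*J)$. For large $N$, we have $J-2\le2\log v$. It thus suffices that $K_1\sqrt\ell-2\ge2\log(2C_*(K_1+3)\ell)$, which holds for all $\ell\ge2$ if $K_1$ is large.

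Divide the first $Jm$ coordinates of $x\in\R^v$ into blocks $x^1,\dots,x^J$ of size $m$. A \emph{direction} $u=(u^1,\dots,u^J)$ consists of $J$ independent uniform unit vectors in $\R^m$. With $\eta:=R/\sqrt J$, define
\[
\mu(u):=\eta(u^1,\dots,u^J,0)\in\Ball,\qquad L_u:=L_{\mu(u)},\qquad\psi_u(x):=\prod_{j=1}^J\sign\ip{u^j}{x^j}.
\]
The function $\psi_u$ is odd. With $\Phi$ the standard Gaussian distribution function,
\[
\alpha:=\int\psi_uL_u\,d\nu=\alpha_1^J,\qquad\alpha_1:=2\Phi(\eta)-1\ge c/\sqrt J.
\]
For a small constant $c_0\in(0,1/2]$, put
\[
k:=\lceil\sqrt N\rceil,\qquad w:=\frac1{2k},\qquad\theta:=w\alpha,\qquad\lambda:=c_0m,\qquad t:=\sqrt{\lambda/N}.
\]
We repeatedly use $m\le k$, $w^2\asymp1/N$, and $kt^2\le2c_0$.

Draw independent directions $u_1,\dots,u_k$. Given these, and for $0\le l\le k$, draw $N$ iid pairs $(x,y)$ according to
\begin{equation}\label{eq:hybrid}
x\sim\Big(\frac12+w\sum_{j=1}^kL_{u_j}\Big)d\nu,\qquad y=t\sum_{j\le l}\big(\psi_{u_j}(x)-\theta\big)+t\sum_{j>l}\zeta_j+\eps.
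\end{equation}
Here, the fair signs $\zeta_j$ and the error $\eps\sim\Nor(0,1)$ are drawn independently for every pair. Let $Q_l$ be the law of the $N$ pairs, averaged over the directions.

\begin{lemma}\label{lem:hybrid}
For sufficiently small $c_0$ and all $1\le l\le k$, we have $\TV(Q_{l-1},Q_l)\le C\sqrt{c_0}\,w$, where $C$ does not depend on $c_0$.
\end{lemma}

\begin{proof}
\emph{Step 1: reduction to one direction.}
Condition on $u_j$ for $j\ne l$, and write $u=u_l$. Define the probability densities
\[
\rho_-:=\frac12+w+w\sum_{j\ne l}L_{u_j}\ge\frac12,\qquad\rho_u:=\rho_-+w(L_u-1).
\]
Let $\varphi$ be the standard Gaussian density. For $|s|\le1$, put
\[
f_s(y):=\tfrac{1+s}2\varphi(y-t)+\tfrac{1-s}2\varphi(y+t)=\varphi(y)e^{-t^2/2}\big(\cosh(ty)+s\sinh(ty)\big).
\]
The terms with $j\ne l$ in $y$ are added by the same Markov kernel under both laws. Omitting them cannot decrease the distance. After also adding $t\theta$ to $y$, we need to compare
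\[
\E_u\big[(\rho_u(x)f_0(y-t\theta))^{\otimes N}\big]\qquad\text{and}\qquad M_1:=\E_u\big[(\rho_u(x)f_{\psi_u(x)}(y))^{\otimes N}\big].
\]

We first replace $f_0(y-t\theta)$ by $f_\theta(y)$. The functions $f_s(y)$ and $f_0(y-ts)$ agree at $s=0$. Both of their derivatives in $s$ differ from $-t\varphi'(y)$ by at most $Ct^2\sup_{|z|\le2}|\varphi''(y+z)|$. Because $f_\theta\ge\varphi/4$, the $\chi^2$-divergence of $f_0(\cdot-t\theta)$ from $f_\theta$ is at most $Ct^4\theta^2$. The replacement therefore costs at most $C\sqrt Nt^2\theta\le Cc_0w$ in total variation. It remains to compare $M_1$ with $M_0:=\E_u[(\rho_uf_\theta)^{\otimes N}]$.

\medskip
\emph{Step 2: a second moment bound.}
We have $f_s/f_\theta=1+(s-\theta)\chi$ with
\[
\chi(y):=\frac{\sinh(ty)}{\cosh(ty)+\theta\sinh(ty)}.
\]
This function satisfies $\int\chi f_\theta=0$ and $|\chi(y)|\le2t|y|$. Hence, $\tau:=\int\chi^2f_\theta\le8t^2$. Let $\ip fg_-:=\int fg/\rho_-\,d\nu$, and let $u'$ be an independent copy of $u$. Put
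\[
d_u:=(\psi_u-\theta)\rho_u,\qquad\kappa:=\ip{d_u}{d_{u'}}_-,\qquad z:=\ip{\rho_u}{\rho_{u'}}_-=1+w^2\ip{L_u-1}{L_{u'}-1}_-.
\]
Then $|z-1|\le C/N$. The Cauchy--Schwarz inequality with respect to $(\rho_-f_\theta)^{\otimes N}$ and a Taylor expansion give
\[
4\TV(M_0,M_1)^2\le\E\big[(z+\tau\kappa)^N-z^N\big]\le N\tau\E[z^{N-1}\kappa]+C\lambda^2\E\big[\kappa^2e^{8\lambda|\kappa|}\big].
\]
Let $\K$ be the Gram operator with kernel $\kappa$. The kernel $z^{N-1}$ is positive semidefinite and has trace at most $C$. Hence, $\E[z^{N-1}\kappa]\le C\norm\K$, and
\begin{equation}\label{eq:second}
\TV(M_0,M_1)^2\le C\lambda\norm\K+C\lambda^2\E\big[\kappa^2e^{8\lambda|\kappa|}\big].
\end{equation}

\medskip
\emph{Step 3: the operator $\K$.}
We decompose
\[
d_u=\psi_u(\rho_--w)+w(\psi_uL_u-\alpha)-w\alpha(\rho_u-1).
\]
Let $\K_1$ have kernel $\kappa_1:=\int\psi_u\psi_{u'}\rho_-\,d\nu$. Let $\K_2$ and $\K_3$ be the Gram operators in $L^2(\nu)$ of $\psi_uL_u-\alpha$ and of $\rho_u-1$. Because $(\rho_--w)^2/\rho_-\le\rho_-$ and $1/\rho_-\le2$, we have, as quadratic forms,
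\begin{equation}\label{eq:loewner}
0\preceq\K\preceq3\K_1+6w^2\K_2+6w^2\K_3.
\end{equation}
We also have $\tr\K_1=1$, $\tr\K_2\le C$, and $\tr\K_3\le C$.

The law $\rho_-\,d\nu$ is a mixture of laws $\nu_\mu$ with $\mu\in\Ball$. Under one $\nu_\mu$, the Gram operator of $\psi_u$ is a tensor product over the blocks. Apply Lemma~\ref{lem:ridge} to $f_e(s)=\sign(s+\ip e{\mu^j})$, for which $|\E_Zf_e(Z)|\le|\ip e{\mu^j}|$. Each factor has norm at most $C_*/m$. By convexity and \eqref{eq:J},
\[
\norm{\K_1}\le(C_*/m)^J\le Cw^2/m^2.
\]

Next, $\psi_uL_u=\prod_j(\alpha_1+f(\ip{u^j}{x^j}))$ with $f(s):=\sign(s)e^{\eta s-\eta^2/2}-\alpha_1$. The variable $f(Z)$ is centered and has variance at most $e^{R^2}$. Let $\kappa_f$ be the Gram kernel of the functions $f(\ip e\cdot)$. The kernel of $\K_2$ is $\prod_j(\alpha_1^2+\kappa_f(u^j,u'^j))-\alpha_1^{2J}$. Expanding the product and using Lemma~\ref{lem:ridge} gives
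\[
\norm{\K_2}\le(\alpha_1^2+C/m)^J-\alpha_1^{2J}\le\frac{CJ}m(\alpha_1^2+C/m)^{J-1}\le\frac Cm.
\]
The last step uses that $\alpha_1\le2\Phi(R)-1<1$ and that $m$ is large.

Let $\E_-$ denote the expectation over the conditioned directions. The inner product $\ip{\mu(u)}{\mu(u')}$ is centered, is bounded by $R^2$, and has variance at most $R^4/m$. Thus,
\[
\E_-\tr\K_3=w^2\sum_{j,j'=1}^k\E\big[e^{\ip{\mu(u_j)}{\mu(u_{j'})}}-1\big]\le\frac Ck+\frac Cm\le\frac Cm.
\]
The operator and Hilbert--Schmidt norms are monotone on positive operators, and $\norm{\K_i}_{\mathrm{HS}}^2\le\norm{\K_i}\tr\K_i$. Therefore, \eqref{eq:loewner} yields
\begin{equation}\label{eq:Kbounds}
\E_-\norm\K\le\frac{Cw^2}m,\qquad\E[\kappa^2]=\norm\K_{\mathrm{HS}}^2\le C\Big(\frac{w^2}{m^2}+w^4\Big)\le\frac{Cw^2}{m^2}.
\end{equation}

\medskip
\emph{Step 4: the exponential factor.}
We have $\norm{\psi_u\rho_-}_-=1$ and $\norm{d_u-\psi_u\rho_-}_-\le Cw$. Hence, $|\kappa-\kappa_1|\le Cw$. Because $\lambda w\le1$, $\lambda\le m$, and $|\kappa_1|\le1$, we obtain
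\begin{equation}\label{eq:split}
\E\big[\kappa^2e^{8\lambda|\kappa|}\big]\le C\E[\kappa^2]+C\E\big[e^{8\lambda|\kappa_1|}\mathbf 1\{|\kappa_1|>1/m\}\big].
\end{equation}
The integral $\int\psi_u\psi_{u'}\,d\nu_\mu$ is a product of $J\ge3$ factors. The absolute value of the $j$th factor is at most $\min\{1,\xi_j\}$, where
\[
\xi_j:=|\ip{u^j}{u'^j}|+|\ip{u^j}{\mu^j}|+|\ip{u'^j}{\mu^j}|.
\]
Indeed, the factor equals $\frac2\pi\arcsin\ip{u^j}{u'^j}$ if $\mu^j=0$, and $\E|\sign(Z+s)-\sign Z|\le|s|$.

For fixed $\mu$, the $\xi_j$ are independent, and their $L^q$ norms are at most $C\sqrt{q/m}$ for all $q\ge1$, with $C$ independent of $q$. We keep three factors and apply Minkowski's inequality to the mixture over $\mu$. This bounds the $L^q$ norm of $\kappa_1$ by $(Cq/m)^{3/2}$. Hence, $\E\exp(c_1m|\kappa_1|^{2/3})\le2$ for some $c_1=c_1(R)>0$.

Let $c_0\le c_1/16$. Since $|\kappa_1|\le|\kappa_1|^{2/3}$, the last expectation in \eqref{eq:split} is at most $2\exp(-c_1m^{1/3}/2)$. This is below $w^2/m^2$ for large $N$ because $m\ge e^{\sqrt{\log N}/2}$. Combining \eqref{eq:second}, \eqref{eq:Kbounds}, and \eqref{eq:split}, we find
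\[
\E_-\big[\TV(M_0,M_1)^2\big]\le C\Big(\frac\lambda m+\frac{\lambda^2}{m^2}\Big)w^2\le Cc_0w^2.
\]
Jensen's inequality and Step~1 complete the proof.
\end{proof}

\subsection{Proofs of the Lower Bounds}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $A$ be uniform on $[-1,1]$, and put $B:=\sign A$. With mutually independent $A$, $\eps_W$, $H\sim\Nor(0,1)$, $\eps_X\sim\Nor(0,1)$, and $\eps_Y$, consider
\begin{equation}\label{eq:hardSEM}
\begin{aligned}
W&\leftarrow a_W(A)+\eps_W,\\
X&\leftarrow B+H+\eps_X,\\
Y&\leftarrow X\beta_0+g_Y(W)-2\beta_0H+\eps_Y.
\end{aligned}
\end{equation}
Then $Y=\beta_0B+g_Y(W)+\beta_0(\eps_X-H)+\eps_Y$. The variable $X-B\sim\Nor(0,2)$ is independent of $(A,W,Y)$ and carries no information.

First, take $a_W=0$, $g_Y=0$, and $\eps_Y\sim\Nor(0,1-2\beta_0^2)$. Then $BY\sim\Nor(\beta_0,1)$ is sufficient. Comparing $\beta_0=0$ with $\beta_0=N^{-1/2}/2$ gives $\Risk(v)\ge c/N$ for every $v\ge1$. If $v<e^{\sqrt{\log N}}$, then $v\le e^\ell$ and the term $v(c/\ell)^\ell$ is bounded, so the theorem follows. We now assume $v\ge e^{\sqrt{\log N}}$.

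\medskip
\emph{The two priors.}
Draw directions $u_1,\dots,u_k$. Divide $[0,1]$ into $N^3$ equal cells, and label the cells independently. A label equals $0$ with probability $1/2$ and equals each of $1,\dots,k$ with probability $w$. Put $a_W(A):=B\mu(u_j)$ if the cell of $|A|$ has label $j\ge1$, and put $a_W(A):=0$ otherwise. Both priors use this $a_W$. The other components are
\[
\begin{array}{llll}
\text{first prior:}&\beta_0=0,&g_Y=0,&\eps_Y=\eps+t\sum_{j=1}^k\zeta_j,\\[2pt]
\text{second prior:}&\beta_0=-kt\theta=-t\alpha/2,&g_Y=t\sum_{j=1}^k\psi_{u_j},&\eps_Y\sim\Nor(0,1-2\beta_0^2).
\end{array}
\]

With probability at least $1-1/N$, the $N$ values $|A_i|$ fall into different cells. Given such values, the labels of the observations are iid. Thus, up to total variation distance $1/N$ under either prior, we may draw a new label for each observation. In that experiment, the pairs $(BW,BY)$ are independent of the values of $A$, because $g_Y$ is odd and the errors are symmetric. Their joint law is $Q_0$ under the first prior and $Q_k$ under the second. Lemma~\ref{lem:hybrid} gives
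\[
\TV(Q_0,Q_k)\le C\sqrt{c_0}\,kw\le1/4
\]
for small $c_0$.

\medskip
\emph{Membership in the model.}
Conditions (i) and (ii) of Assumption~\ref{ass} hold by construction. For almost every fixed $x$, the values $\psi_{u_j}(x)$ are independent fair signs. Khintchine's inequality and $kt^2\le2c_0$ give $\E\int|g_Y|^{2p}\,d\nu\le Cc_0^p$. By Lemma~\ref{lem:moments} and Markov's inequality, $\norm{g_Y(W)}_{P,p}\le1$ with prior probability at least $0.99$ if $c_0$ is small. Khintchine's inequality also bounds $\norm{\eps_Y}_{P,p}$ under the first prior. This proves (iii) for large $M_0(p)$.

For (iv), let $\mathcal A_0:=\{a:a_W(a)=0\}$. This set is symmetric, and $\pi_0:=P(A\in\mathcal A_0)\ge1/3$ with prior probability tending to one. Let $A'$ be an independent copy of $A$ with sign $B'$. We have $(A-A')(B-B')\ge0$ and $\int\rho_0^{-1}d\nu\ge1$. Therefore,
\begin{align*}
\E[R_AR_X]=\E[\mathrm{Cov}(A,B|W)]&=\frac12\int\frac{\E\big[(A-A')(B-B')L_{a_W(A)}L_{a_W(A')}\big]}{\rho_0}\,d\nu\\
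&\ge\frac12\E\big[(A-A')(B-B')\mathbf 1\{A,A'\in\mathcal A_0\}\big]\\
&=\pi_0\E\big[|A|\mathbf 1\{A\in\mathcal A_0\}\big]\ge\pi_0^3/2\ge1/54.
\end{align*}
This also gives $\E[R_A^2]\ge(\E[R_AB])^2\ge54^{-2}$. The variable $R_Y-R_X\beta_0=\eps_Y-2\beta_0H$ is independent of $(A,W)$ and has variance at least $1$. Hence, (iv) holds.

For large $N$, each prior thus puts mass at least $0.95$ on $\Pv$. After conditioning both priors on $\Pv$, the laws of the sample are within total variation distance $1/4+2/N+0.1\le1/2$. Le Cam's bound and \eqref{eq:J} give
\[
\Risk(v)\ge\frac{t^2\alpha^2}{64}\ge\frac{cv}{NJ}\Big(\frac cJ\Big)^J\ge\frac vN\Big(\frac c\ell\Big)^\ell.
\]
Together with $\Risk(v)\ge c/N$, this proves the theorem.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Suppose that $\log v/\Lambda_N\to x\in(0,\infty)$. Then $\log\ell\sim\frac12\log\log N$, and hence $\ell\log\ell\sim\Lambda_N/x$. For every fixed $b>0$, we obtain
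\[
v(b/\ell)^\ell=v^{1-x^{-2}+o(1)}.
\]
Theorems~\ref{thm:upper} and~\ref{thm:lower} give (a) and (b) for such sequences. The general statements follow because $\Risk(v)$ is nondecreasing in $v$ and $\Risk(1)\ge c/N$. In (c), we have $2\le\ell\le1/\kappa$, so both bounds are of order $v/N$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:reverse}]
Divide $\R^v$ into $N^3$ cells of equal $\nu$-probability. Let $g_A$ take independent $\Nor(0,\sigma^2)$ values on the cells, where $\sigma:=R/\sqrt{8\log N}$. With prior probability tending to one, $|g_A|\le R$ and $\norm{g_A(W)}_{P,p}\le C_p\sigma$, where $C_p$ depends only on $p$. Let $X\leftarrow A+H+\eps_X$, and generate $Y$ as in \eqref{eq:hardSEM}. The first prior has $\beta_0=0$, $g_Y=0$, and $\eps_Y\sim\Nor(0,1)$. The second has
\[
\beta_0=\sigma/4,\qquad g_Y=-\beta_0(1+\sigma^{-2})g_A,\qquad\eps_Y\sim\Nor\big(0,\tfrac{15}{16}-3\beta_0^2\big).
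\]
Since $R_A=\eps_A$ and $\E[R_AR_X]=1$, both priors put mass tending to one on the model. Under the second prior,
\[
Y=\beta_0\eps_A-\beta_0\sigma^{-2}g_A(W)+\beta_0(\eps_X-H)+\eps_Y.
\]
Condition on covariates that fall into different cells, which happens with probability at least $1-1/N$. Under both priors, the triples $(A,X-A,Y)$ are then iid centered Gaussian with covariance matrix $\mathrm{diag}(1+\sigma^2,2,1)$. Le Cam's bound gives a minimax MSE of at least $\sigma^2/256$ for large $N$.
\end{proof}

\end{document}
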